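# Typical control time of the Jaynes-Cummings dynamics with bounded fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to steer the Jaynes-Cummings dynamics by fields of bounded amplitude acting on the bosonic mode. Fix the frequencies, a coupling $g\ne0$, the amplitude bound and an accuracy $\varepsilon\in(0,1]$. We prove that the minimal time connecting two independent, uniformly distributed states with at most $N$ excitations is $N^{3/4+o(1)}$, with probability tending to one.

The lower bound allows both field quadratures and assumes nothing on the bandwidth. The upper bound is a randomized construction with a single nonnegative field. It applies to most pairs of states, and we do not prove it for all pairs.

## 1. Introduction

The Jaynes-Cummings (JC) Hamiltonian [JC] is the basic model of a two-level atom in a cavity. Pinna and Panati [PP] proved that one field with values in $[0,c]$, acting on the cavity alone, makes it approximately controllable whenever the coupling $g$ lies outside an explicit countable set $S_*$. Their proof uses the spectral criterion of [BCCS], and they ask for a constructive method. Controllability under other hypotheses is established in [KZS, LPL]. These results do not determine how the control time grows with the number $N$ of excitations involved.

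Several bounds on control times are known. Obstructions to small-time controllability of Schrödinger equations are proved in [BCT, BBS], and large systems with a random control operator are studied in [CM]. Estimating the growth of the photon number, as in [FO], shows that a time of order $\sqrt N$ is needed to create $N$ excitations. The Law-Eberly protocol [LE] has total interaction time $O(\sqrt N)$, but it drives the atom directly and switches the coupling on and off. Counting arguments give a time proportional to the dimension when bandwidth and bit depth are fixed [LM]. They also show that arbitrarily fast local Hamiltonians reach few many-body states in polynomial time [PQSV]. To our knowledge, no matching upper and lower bounds are available for the system of [PP].

In this paper we determine how far the theorem of [PP] can be made quantitative for typical states. Theorem 1 shows that all but an exponentially small fraction of the targets require time at least $N^{3/4}/(75\sqrt{c|g|})$. Theorem 2 shows that the exponent $3/4$ is attained, for every $g\neq0$. In particular, a field of fixed small amplitude can set about $2N$ complex amplitudes in a time much shorter than $N$.

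We borrow several ideas. The lower bound combines counting, in the spirit of [LM, PQSV], with a Gaussian change of measure of the kind used in PAC-Bayesian estimates [Mc]. The construction uses resonant averaging [Ch], quantum normal forms (see e.g. [BGMR]), and the absorption of a known incoming wave by a time-dependent coupling [CZKM]. What is specific to the JC model is that its two ladders of eigenstates resonate on opposite sides of the cavity frequency. One ladder can therefore be stirred while the other serves as a memory.

Two questions remain open: whether the factor $N^{o(1)}$ can be removed, and whether the worst pair of states has the same exponent as a typical pair.

## 2. The Jaynes-Cummings model

### 2.1. Definition of the model

On $\mathcal H=L^2(\mathbb R)\otimes\mathbb C^2$, with $P=-i\partial_x$ and $X$ the position operator, let
$$H_{\rm JC}=\frac\omega2(X^2+P^2)+\frac\Omega2\sigma_z+\frac g{\sqrt2}(X\sigma_x-P\sigma_y),\qquad \omega,\Omega>0,\quad g\ne0 .$$
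The controlled equation is
$$i\dot\psi=\big(H_{\rm JC}+u_1(t)X+u_2(t)P\big)\psi .\tag{2.1}$$
Conjugation by $\sigma_z$ reverses the sign of $g$, so in the proofs we take $g>0$.

Let $(q,p)$ solve $\dot q=\omega p+u_2$, $\dot p=-\omega q-u_1$, and put $D(q,p)=e^{i(pX-qP)}$. Since $D^*XD=X+q$ and $D^*PD=P+p$, the substitution $\psi=D(q,p)\varphi$ turns (2.1), up to a scalar phase, into
$$i\dot\varphi=\Big(H_{\rm JC}+\frac g{\sqrt2}(q\sigma_x-p\sigma_y)\Big)\varphi .\tag{2.2}$$
The perturbation is now bounded. Hence the propagator $\Upsilon^u_T$ of (2.1) is defined for $u\in L^1$ and is strongly continuous in $u$.

### 2.2. Spectrum of the JC Hamiltonian

Let $|n\rangle$ be the Hermite functions and $e_{\pm1}$ the eigenvectors of $\sigma_z$. Put
$$\Delta=\Omega-\omega,\qquad f_n=\sqrt{\Delta^2/4+g^2(n+1)},\qquad c_n=\sqrt{\tfrac12+\tfrac{\Delta}{4f_n}},\qquad s_n=\sqrt{\tfrac12-\tfrac{\Delta}{4f_n}} .$$
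For $n\geq0$ the vectors
$$|n,+\rangle=c_n|n\rangle\otimes e_1+s_n|n+1\rangle\otimes e_{-1},\qquad |n,-\rangle=-s_n|n\rangle\otimes e_1+c_n|n+1\rangle\otimes e_{-1}$$
are eigenvectors of $H_{\rm JC}$, with eigenvalues $E_{n,\pm}=\omega(n+1)\pm f_n$. They span the *level* $n$. The vector $|0\rangle\otimes e_{-1}$ spans the level $-1$ and completes the basis. All matrix entries below refer to this basis.

For $\nu=\pm$, the *ladder* $\nu$ is the closed span of the vectors $|n,\nu\rangle$. We write $\mathcal V_N$ for the span of the levels $n<N$. It consists of the states with at most $N$ excitations and has dimension $2N+1$.

The operators $X,\sigma_x,\sigma_y$ change the level by exactly one. Since $c_n,s_n\to2^{-1/2}$ with increments $O(n^{-3/2})$,
$$\langle n+1,+|X|n,-\rangle=\frac{\sqrt{n+2}\,c_ns_{n+1}-\sqrt{n+1}\,s_nc_{n+1}}{\sqrt2}\sim\frac1{\sqrt{32n}},\qquad |\langle n+1,+|\sigma_y|n,-\rangle|=c_nc_{n+1}\to\frac12 .\tag{2.3}$$

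## 3. General setting and main results

### 3.1. General setting

Fix $c>0$ and a set of control values $\mathcal U\subset[-c,c]^2$ containing $[0,c]\times\{0\}$ or $\{0\}\times[0,c]$. This covers all the cases considered in [PP].

**Definition 1.** For unit vectors $\Psi_{\rm in},\Psi_{\rm fin}$, the **control time** $T_\varepsilon(\Psi_{\rm in},\Psi_{\rm fin})$ is the infimum of the times $T$ for which some piecewise constant $u:[0,T]\to\mathcal U$ satisfies $\|\Upsilon^u_T\Psi_{\rm in}-\Psi_{\rm fin}\|<\varepsilon$.

We denote by $\mu_N$ the uniform probability measure on the unit sphere of $\mathcal V_N$. The parameters $\omega,\Omega,g,c$ stay fixed as $N\to\infty$.

### 3.2. Statement of the results

**Theorem 1 (Lower bound).** *Let $g\neq0$ and $0<\varepsilon\le1$. For all large $N$ and every unit vector $\Psi_{\rm in}\in\mathcal H$,*
$$\mu_N\Big\{\Psi_{\rm fin}:\ T_\varepsilon(\Psi_{\rm in},\Psi_{\rm fin})<\frac{N^{3/4}}{75\sqrt{c|g|}}\Big\}\le e^{-N/300}.$$

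**Theorem 2 (Matching upper bound for typical states).** *Let $g\ne0$ and $\varepsilon,\kappa>0$. There are sets $\mathcal G_N$ with $\mu_N(\mathcal G_N)\to1$ such that*
$$T_\varepsilon(\Psi_{\rm in},\Psi_{\rm fin})\le N^{3/4+\kappa}\qquad\text{for all }\Psi_{\rm in},\Psi_{\rm fin}\in\mathcal G_N .$$
*If (2.1) is approximately controllable, as under the hypotheses of [PP], the same bound holds for any fixed $\Psi_{\rm in}$, all $\Psi_{\rm fin}\in\mathcal G_N$ and $N$ large.*

Thus, for $0<\varepsilon\le1$ and two independent states of law $\mu_N$, the ratio $\log T_\varepsilon/\log N$ tends to $3/4$ in probability.

The construction alternates two kinds of pulses. *Slow* pulses make one ladder diffuse and leave the populations of the other unchanged. *Fast* pulses move whatever has arrived at the levels $[m,2m]$ into the other ladder.

Heuristically, a round lasts about $\sqrt m$ and handles $m$ amplitudes. So $N/m$ rounds are needed, and the total time is $N/\sqrt m$. A fast pulse consists of $m$ tones of amplitude about $\sqrt{m/N}$. With random signs, their sum has size $m/\sqrt N$. The amplitude constraint thus allows $m\approx\sqrt N$, which gives the time $N^{3/4}$.

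## 4. Proof of Theorem 1

### 4.1. Systems driven through involutions

**Lemma 3.** *Let $B_1(t),B_2(t)$ be strongly continuous families of self-adjoint operators with $B_j(t)^2=1$, and let $\Psi$ be a unit vector. For real $\Lambda$-Lipschitz functions $b_1,b_2$ vanishing at $0$, let $\varphi_b$ be the value at time $T$ of the solution of*
$$i\dot\varphi=(b_1B_1+b_2B_2)\varphi,\qquad\varphi(0)=\Psi .$$
*Let $d\geq(\Lambda T^2)^{2/3}$ be an integer, and let $\chi$ be uniform on the unit sphere of a subspace of dimension $2N+1$. Then*
$$\mathbb P\Big(\sup_b|\langle\chi,\varphi_b\rangle|^2\geq\tfrac15\Big)\le2e^{7d-N/37}.$$

*Proof.* Divide $[0,T]$ into $d$ equal intervals. On each of them replace $b_j$ by its value at the left endpoint, rounded to the nearest multiple of $\Lambda T/d$ (ties upward). This yields at most $9^d$ step functions $b^0$, and $|b_j-b_j^0|\le\frac32\Lambda T/d$.

Now divide $[0,T]$ into $n$ equal cells, and let $\theta(b)\in\mathbb R^{2n}$ list the integrals of $b_1,b_2$ over the cells. Then
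$$n|\theta(b)-\theta(b^0)|^2\le\tfrac92\Lambda^2T^4/d^2\le\tfrac92d .\tag{4.1}$$
Let $\varphi^n(\theta)$ be the time-ordered product of the $2n$ unitaries $e^{-i\theta_{j,l}B_j(lT/n)}$, applied to $\Psi$. By the product formula, $\varphi^n(\theta(b))\to\varphi_b$ for each $b$.

Let $\xi\in\mathbb R^{2n}$ have independent centered Gaussian entries of variance $1/n$. Because $B_j^2=1$, we have $\mathbb E\,e^{-i\xi_{j,l}B_j}=e^{-1/2n}$. Therefore
$$\mathbb E_\xi\,\varphi^n(\theta+\xi)=e^{-1}\varphi^n(\theta).$$
The density of $\theta(b)+\xi$ with respect to the law of $\theta(b^0)+\xi$ has second moment $\exp(n|\theta(b)-\theta(b^0)|^2)$. By Jensen's inequality, Cauchy-Schwarz and (4.1),
$$e^{e^{-2}N|\langle\chi,\varphi^n(\theta(b))\rangle|^2}\le\Big(\mathbb E_\xi\,e^{\frac N2|\langle\chi,\varphi^n(\theta(b)+\xi)\rangle|^2}\Big)^2\le e^{9d/2}\,\mathbb E_\xi\,e^{N|\langle\chi,\varphi^n(\theta(b^0)+\xi)\rangle|^2}.$$

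For a fixed unit vector $w$ one has $\mathbb E|\langle\chi,w\rangle|^{2k}\le k!/(2N)^k$, so that $\mathbb E\,e^{N|\langle\chi,w\rangle|^2}\le2$. Bound the supremum over $b$ by the sum over $b^0$, average in $\chi$, and let $n\to\infty$. Fatou's lemma gives
$$\mathbb E\sup_be^{e^{-2}N|\langle\chi,\varphi_b\rangle|^2}\le2\cdot9^de^{9d/2}\le2e^{7d}.$$
Markov's inequality concludes the proof, since $5e^2<37$. ∎

### 4.2. Application to the JC dynamics

Let $T=N^{3/4}/(75\sqrt{cg})$. Use (2.2) with $q(0)=p(0)=0$, and set
$$b_1+ib_2=\frac g{\sqrt2}e^{i\omega t}(q+ip).$$
This function has derivative $\frac g{\sqrt2}e^{i\omega t}(u_2-iu_1)$, so it is Lipschitz with constant $\Lambda=cg$.

Write $\sigma^\dagger=(\sigma_x+i\sigma_y)/2$. The perturbation in (2.2) equals
$$b_1(e^{-i\omega t}\sigma^\dagger+{\rm h.c.})+b_2(ie^{-i\omega t}\sigma^\dagger+{\rm h.c.}).$$
Both brackets are involutions. So Lemma 3 applies in the interaction picture of $H_{\rm JC}$, with $d=\lceil N/300\rceil$.

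Suppose that $\|\Upsilon^u_t\Psi_{\rm in}-\chi\|<1$ for some $t\le T$, and extend $u$ by zero up to time $T$. Then $|\langle\Gamma\chi,\varphi_b\rangle|>1/2$, where
$$\Gamma=e^{iTH_{\rm JC}}e^{iqP}e^{-ipX}e^{-i(T-t)H_{\rm JC}},\qquad (q,p)=(q(T),p(T))\in[-2cT,2cT]^2 .$$
The restriction of $\Gamma$ to $\mathcal V_N$ is $O(N)$-Lipschitz in $(t,q,p)$. It therefore lies within $1/20$ of one of $O(N^6)$ fixed isometries. Each of these maps $\mu_N$ to the uniform measure on the sphere of its range. Since $(9/20)^2>1/5$, the set in Theorem 1 has measure $O(N^6e^{7N/300-N/37})$. This is at most $e^{-N/300}$ for large $N$. ∎

## 5. Proof of Theorem 2

### 5.0. Preliminaries

Multiplying the level $n$ by $(\pm i)^n$ commutes with $H_{\rm JC}$, preserves $\mu_N$ and, for one choice of sign, conjugates $X$ into $P$. We may therefore take $u_2=0$ and $u_1\in[0,c]$. By the continuity noted after (2.2), we may use piecewise smooth controls.

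Fix $0<\delta\le10^{-3}$ and put
$$\eta=N^{-\delta}.$$
Here $N$ is a large real parameter. Implicit constants may depend on $\delta$ and on the other fixed data, but not on $N$ or on the parameters of the pulses. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. For independent uniform signs $\varsigma_n$ and complex $z_n$ we use Hoeffding's inequality
$$\mathbb P\Big(\Big|\sum\varsigma_nz_n\Big|>t\|z\|_2\Big)\le4e^{-t^2/4}.$$

**Definition 2.** A random vector $\chi$, depending on $N$, is **$(N,\delta)$-diffuse** if there is a constant $C$ such that $\chi\in\mathcal V_{CN}$, $\|\chi\|\le C$, and
$$\sup_{\|w\|\le1}\mathbb P\big(|\langle w,\chi\rangle|>CN^{-1/2+\delta}\big)\quad\text{is negligible.}\tag{5.1}$$

A vector of law $\mu_N$ is $(N,\delta)$-diffuse for every $\delta>0$. Property (5.1) is preserved by random contractions independent of $\chi$. It implies $\|\mathbb E\,|\chi\rangle\langle\chi|\,\|\lesssim\eta^{-2}/N$.

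**Proposition 4 (Compression).** *Let $\chi$ be $(N,\delta)$-diffuse. On an enlarged probability space there are a $(\sqrt N,30\delta)$-diffuse vector $\chi'$ and a random control with values in $[0,c]$ and duration at most $N^{3/4+70\delta}$, whose propagator $\Upsilon$ satisfies $\|\Upsilon\chi-\chi'\|\to0$ in probability.*

Once few levels are left, they can be emptied one at a time. The next lemma is proved in Appendix A.1.

**Lemma 5.** *There is a level $n_*$ with the following property. Every unit vector supported on the levels $n_*<n\le N$ can be steered to within $O(N^{-1/2})$ of $e_*=|n_*+1,+\rangle$ in time $O(N^5)$.*

These two statements imply Theorem 2, as follows. Choose $\delta$ with $900\delta\le10^{-3}$ and $70\delta<\kappa$. Starting from a vector of law $\mu_N$, apply Proposition 4 three times. The result is $(N^{1/8},27000\delta)$-diffuse, so its component on the levels $n\le n_*$ tends to zero in probability. Lemma 5 then takes time $O(N^{5/8})$. Hence the open set
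$$\{\Psi:\ T_{\varepsilon/2}(\Psi,e_*)<\tfrac12N^{3/4+\kappa}\},$$
defined using $u_1$ only, has measure tending to one. Let $\mathcal G_N$ be its intersection with its complex conjugate.

The operators $H_{\rm JC},X$ and the vector $e_*$ are real. So if a control steers $\overline\Psi$ to within $\varepsilon/2$ of $e_*$, its time reversal steers $e_*$ to within $\varepsilon/2$ of $\Psi$. Concatenation gives the first claim. For the second, approximate controllability brings a fixed $\Psi_{\rm in}$ near $e_*$ in a time independent of $N$.

The rest of this section proves Proposition 4. Scalar phases can be absorbed into $\chi'$, and we omit them.

### 5.1. Removing the sign constraint

A sequence $(a_n)$ belongs to $S^\mu$ if its $j$-th differences are $O((n+2)^{\mu-j})$ for every $j\ge0$. An operator belongs to $\mathcal S^\mu$ if it changes the level by a bounded amount and all sequences $n\mapsto\langle n+k,\nu'|A|n,\nu\rangle$ lie in $S^\mu$. Entries involving the level $-1$ are only required to be bounded.

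Orders add under products. By the discrete Leibniz rule, the order of a commutator drops by one in two cases:

- both operators preserve the ladders;
- one of them preserves the ladders and has the same matrix on both.

Let $X_0$ be the symmetric operator of the second kind whose entries below the diagonal are $\langle n+1,\nu|X_0|n,\nu\rangle=\sqrt{(n+1)/2}$. The formulas of Section 2.2 give $X-X_0\in\mathcal S^{-1/2}$ and $\sigma_x,\sigma_y\in\mathcal S^0$.

We shall use controls $u_1=\eta+u$ with $|u|\le\eta$. They take values in $[0,c]$ for large $N$. The constant part is handled by the following lemma, proved in Appendix A.2.

**Lemma 6.** *There are a constant $n_0$, a unitary $V$ and self-adjoint operators $\tilde H,\tilde X,\tilde\sigma_x,\tilde\sigma_y$ which differ by $O(N^{-2})$ in norm from*
$$V^*\Big(H_{\rm JC}-\frac{g\eta}{\sqrt2\,\omega}\sigma_x\Big)V,\qquad V^*XV,\qquad V^*\sigma_xV,\qquad V^*\sigma_yV$$
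*respectively, and satisfy the following.*

*(i) $\tilde H$ is diagonal, with eigenvalues $\tilde E_{n,\pm}=\omega n\pm\tilde f_\pm(n)$, where $\tilde f_\pm(n)-g\sqrt n\in S^0$.*

*(ii) $\tilde X-X_0\in\mathcal S^{-1/2}$ and $\tilde\sigma_x,\tilde\sigma_y\in\mathcal S^0$. For $n>n_0$, $|\langle n+1,+|\tilde\sigma_y|n,-\rangle|\geq1/4$.*

*(iii) $V=V_0+O(\eta)$, where the unitary $V_0$ is the identity on the levels $n>n_0$.*

We work in the frame $\psi=D(-\eta/\omega,0)V\varphi$. By (2.2), the Hamiltonian in this frame is
$$\tilde H+u(t)\tilde X ,\tag{5.2}$$
up to $O(N^{-2})$. Suppose that on some time interval $u=-\omega q-\ddot q/\omega$, where $q$ is compactly supported in the interior and $|q|,|\dot q|\lesssim1$. Then, again by (2.2), the propagator over that interval may instead be computed from
$$\tilde H+\frac g{\sqrt2}\big(q\,\tilde\sigma_x-\omega^{-1}\dot q\,\tilde\sigma_y\big),\tag{5.3}$$
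with the same accuracy. All our times are shorter than $N$, so these errors contribute $O(N^{-1})$ and will be ignored.

The change of frame and its inverse map $\mathcal V_n$ into $\mathcal V_{2n}$ up to an error $o(1)$, as $n,N\to\infty$. For $V$ this is (iii). For $D$, the Taylor polynomial of degree $n-1$ maps $\mathcal V_n$ into $\mathcal V_{2n}$, and the remainder is at most $(C\sqrt n)^n/n!$. Hence, after truncation, diffuse vectors in one frame are diffuse in the other. It suffices to prove Proposition 4 in the new frame.

For the next three subsections fix a ladder $\nu$ and an integer $m\in[\sqrt N,200\sqrt N]$. Put $N'=N/\eta$. Fix also a nonzero $h\in C_c^\infty(0,1)$ with $0\le h\le1$, and write $\hat h(\xi)=\int h(y)e^{i\xi y}dy$.

### 5.2. Slow pulses

For $\ell\in[m/2,4N']$ and $\vartheta\in[0,2\pi]$, the *slow pulse* is
$$u(t)=\eta^{12}h(t/\tau_\ell)\cos(\lambda t+\vartheta),\qquad\tau_\ell=\frac{\sqrt\ell}\eta,\qquad\lambda=\omega+\frac{\nu g}{2\sqrt\ell}.$$
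It is resonant with the ladder $\nu$ near the level $\ell$. Let $U$ be the propagator of (5.2) over $[0,\tau_\ell]$, and set
$$\gamma_\ell(x)=\frac{\eta^{22}}8\,x\ell\,\Big|\hat h\Big(\frac g{2\eta}\big(\sqrt{\ell/x}-1\big)\Big)\Big|^2 .$$
For a function $f$, let $f^{[\nu]}$ be the diagonal operator equal to $f(n)$ on $|n,\nu\rangle$ and to zero off the ladder $\nu$. We write $\|\cdot\|_1$ for the trace norm. The next lemma is proved in Appendix A.3.

**Lemma 7.** *(a) Let $\sqrt N/4\le x\le N^2$. Let $F\in\mathcal S^0$ be diagonal, equal to a multiple of the identity on the levels $n\le x/2$ and to a possibly different multiple on the levels $n\geq2x$. Suppose that $x\notin[\ell/4,4\ell]$, or that $F$ vanishes on the ladder $\nu$. Then $\|U^*FU-F\|_1$ is negligible.*

*(b) Let $f$ be smooth and supported in $[\ell/8,8\ell]$, with $j$-th derivative $O(\ell^{-j})$ for all $j\geq0$. If $\vartheta$ is uniform, then*
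$$\big\|\mathbb E_\vartheta\,U^*f^{[\nu]}U-f^{[\nu]}-\big((\gamma_\ell f')'\big)^{[\nu]}\big\|_1\lesssim\eta^{30}\ell .$$

We draw two consequences.

**Frozen states.** We call *frozen* the vectors $|n,-\nu\rangle$ with $\sqrt N/4\le n\le N^2$ and the vectors $|n,\nu\rangle$ with $\sqrt N/4\le n<m/8$. Every slow pulse multiplies each frozen vector by a phase, up to a negligible error.

To see this, apply (a) with $x=n$ to a bump on the ladder in question having a unique nondegenerate maximum at $n$. The top eigenvalue of $F$ is simple and isolated by a gap $\gtrsim n^{-2}$, and $U$ commutes with $F$ up to a negligible error. The same conclusion holds for $U^*$.

**A drift inequality.** From now on, slow pulses are random. The phase $\vartheta$ is uniform, and $\ell$ is independent of it, with density proportional to $\ell^{-2-2\delta}$ on $[m/2,4N']$. The normalizing factor is of order $m^{1+2\delta}\asymp m/\eta$. Moreover,
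$$\mathbb E\,\tau_\ell\lesssim\sqrt m/\eta,\qquad\mathbb E\,\ell^{1+\delta}\lesssim m/\eta .$$
For $x\in[m,2N']$ substitute $\ell=xy$. Since $\hat h$ decays rapidly, only $y\in[1/2,2]$ contributes non-negligibly, and the effective range of $y$ has length of order $\eta$. We obtain
$$\mathbb E\,\gamma_\ell(x)=a\,x^{1-2\delta},\qquad a\asymp\eta^{22}m ,\tag{5.4}$$
up to an error which is negligible together with its derivative. The number $a$ does not depend on $x$.

Let $\zeta_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$\zeta(x)=\zeta_0(x/m)\big(1-\zeta_0(x/N')\big),\qquad w(x)=\int_m^{\max(x,m)}y^{\delta-1}\zeta(y)\,dy .$$
Let $W\geq0$ be the operator equal to $w(n)$ on the whole level $n$.

A smooth dyadic partition of unity splits $W$ into pieces supported in $[x/2,2x]$, plus one step-like piece at a scale $x>16N'$ of order $N'$. Each piece is $O(x^\delta)$ times an observable of the form considered in Lemma 7(a). Apply (b) to the ladder $\nu$ part of the pieces with $x\in[\ell/4,4\ell]$, and (a) to everything else. On the supports of the pieces with $x\notin[\ell/4,4\ell]$, both $\gamma_\ell$ and $\gamma_\ell'$ are negligible. Thus
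$$\mathbb E_\vartheta U^*WU=W+((\gamma_\ell w')')^{[\nu]}+R_\ell,\qquad\|R_\ell\|_1\lesssim\eta^{30}\ell^{1+\delta}.$$

By (5.4), the average of $(\gamma_\ell w')'$ over $\ell$ is $a(x^{-\delta}\zeta)'$. This function is $O(a/m)$ on $[m,2m]$, at most $-a\delta\eta^3/N$ on $[2m,N']$, and nonpositive elsewhere. Let $Q_0$ and $Q$ project onto the vectors $|n,\nu\rangle$ with $m\le n\le2m$ and $2m<n\le N'$, respectively. We have proved
$$\mathbb E\,U^*WU\le W-\frac{a\delta\eta^3}NQ+\frac{Ca}mQ_0+R,\qquad\|R\|_1\lesssim a\eta^7 .\tag{5.5}$$

### 5.3. Fast pulses

We now drive many transitions $|n,-\rangle\leftrightarrow|n+1,+\rangle$ at once. They can resonate with other transitions between the ladders, as in case (2.C) of [PP]. We discard the few that nearly do so. This is why no nonzero value of $g$ has to be excluded.

Let $K\geq1$ bound the change of level produced by $\tilde\sigma_x,\tilde\sigma_y$, and put
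$$\Phi_k(n)=\tilde E_{n+k,+}-\tilde E_{n,-}=k\omega+\tilde f_+(n+k)+\tilde f_-(n).$$
Let $I$ be the set of integers $n\in[m,2m)$ such that
$$|\Phi_k(n')-\Phi_1(n)|\geq\eta^7m^{-1/2}\qquad\text{whenever }|k|\le K,\ (k,n')\ne(1,n).\tag{5.6}$$

**Lemma 8.** *The set $I$ omits $O(\eta^7m)$ integers of $[m,2m)$.*

*Proof.* Write $n'=n+j$. The difference in (5.6) is
$$(k-1)\omega+\big[\tilde f_+(n+j+k)-\tilde f_+(n+1)\big]+\big[\tilde f_-(n+j)-\tilde f_-(n)\big].$$
At levels of order $m$, the sequences $\tilde f_\pm$ have positive first differences of order $m^{-1/2}$ and negative second differences of order $m^{-3/2}$. A violation of (5.6) therefore requires $k\ne1$ and $|j|\asymp\sqrt m$.

For each of these $O(\sqrt m)$ pairs $(k,j)$, the displayed expression is monotone in $n$, with increments of order $|j|m^{-3/2}\asymp1/m$. So each pair excludes $O(1+\eta^7\sqrt m)$ values of $n$. ∎

Put $\tau=\eta^{-8}\sqrt m$, $L=\lceil\eta^{-32}\rceil$ and $\tau_*=L\tau$.

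**Lemma 9.** *Let $\theta_n$, $n\in I$, be complex numbers with $|\theta_n|\lesssim\eta^{-2}m^{-1/2}$. Let $\varsigma_n$ be independent uniform signs, and put*
$$\Theta=\sum_{n\in I}\varsigma_n\theta_n|n+1,+\rangle\langle n,-|+{\rm h.c.}$$
*Outside an event of negligible probability, there is a pulse with $|u|\le\eta$ and duration $\tau_*$ whose propagator is, in operator norm,*
$$e^{-i\tau_*\tilde H}e^{-i\Theta}+O(\eta^{28}m^{-1}\log^2N).$$

*Proof.* Put $\beta=\eta^{30}m^{-1/2}$, so that $|\theta_n|/L\lesssim\beta$. On each interval $[j\tau,(j+1)\tau]$, $0\le j<L$, use (5.3) with
$$q(t)=h(t/\tau-j)\sum_{n\in I}\varsigma_n\big(z_ne^{-i\Phi_1(n)t}+{\rm c.c.}\big).$$
Here $z_n$ is defined by
$$\frac{g\tau\hat h(0)}{\sqrt2}\,z_n\,\langle n+1,+|\,\tilde\sigma_x+i\omega^{-1}\Phi_1(n)\tilde\sigma_y\,|n,-\rangle=\frac{\theta_n}L .\tag{5.7}$$
Since $\Phi_1(n)\asymp\sqrt m$, Lemma 6(ii) gives $|z_n|\lesssim\beta/(\tau\sqrt m)$.

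Apply Hoeffding's inequality on a polynomially fine grid of times. Outside an event of negligible probability,
$$\sup_t|q^{(r)}(t)|\lesssim\beta\,m^{r/2}\tau^{-1}\log N,\qquad r=0,1,2 .\tag{5.8}$$
In particular $|u|\lesssim\eta^{38}\log N$, so $|u|\le\eta$.

Let $A(t)$ be the perturbation in (5.3), in the interaction picture of $\tilde H$. It is a band matrix. On the $j$-th interval, an entry with Bohr frequency $E$ has the form
$$\tau^{-1}\sum_{n\in I,\,\pm}h_{n,\pm}(t/\tau-j)\,e^{i(E\pm\Phi_1(n))t},$$
where each $h_{n,\pm}$ is a combination of $h$ and $h'$ with coefficients $O(\beta)$. Set
$$J_1(t)=\int_{j\tau}^tA,\qquad J_2(t)=\int_{j\tau}^tAJ_1 .$$

*First order.* The terms with $E\pm\Phi_1(n)=0$ are those in (5.7) and their adjoints. All other terms satisfy $\tau|E\pm\Phi_1(n)|\geq\eta^{-1}$. This follows from (5.6) for entries between the ladders, and from $E=O(1)$ for the remaining entries. By the decay of $\hat h$, the operator $J_1((j+1)\tau)$ equals $\Theta/L$ up to a negligible error.

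*Second order.* Let $h_1,h_2\in\{h,h'\}$, $x\le1$, and $\langle\xi\rangle=1+|\xi|$. Then
$$\Big|\int_0^xh_1(y)e^{i\xi y}\int_0^yh_2(y')e^{i\xi'y'}dy'\,dy\Big|\lesssim\frac1{\langle\xi'\rangle}\Big(\frac1{\langle\xi\rangle}+\frac1{\langle\xi+\xi'\rangle}\Big).$$
For $|\xi'|\geq1$, integrate by parts in the inner integral and then in each of the two resulting outer integrals. For $|\xi'|<1$, integrate by parts in the outer integral only. The $O(m)$ numbers $\pm\tau\Phi_1(n)$ are $1$-separated. Summing over two tones therefore gives $\sup_t\|J_2(t)\|\lesssim\beta^2\log^2N$.

*Remainder.* The operator $Y=1-iJ_1-J_2$ satisfies $i\dot Y=AY+AJ_2$. By (5.8), the integral of $\|A\|$ over the interval is at most $1$. Duhamel's formula shows that the interaction-picture propagator over the interval is
$$1-i\Theta/L+O(\beta^2\log^2N)=e^{-i\Theta/L}+O(\beta^2\log^2N).$$
Multiplying the $L$ factors proves the lemma, since $L\beta^2\asymp\eta^{28}/m$. ∎

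### 5.4. Emptying one ladder

For $n\in I$, let $v_n$ and $v_n'$ be the members of the pair $\{|n,-\rangle,|n+1,+\rangle\}$ lying in the ladders $\nu$ and $-\nu$, respectively. The $v_n'$ are frozen and will serve as the memory. Let $\mathcal F$ be the span of the other frozen vectors.

**Lemma 10.** *Let $\chi$ be $(N,\delta)$-diffuse, with values in the ladder $\nu$. Take a sequence of random slow pulses and uniform signs $\varsigma_n$, $n\in I$, all independent of each other and of $\chi$. From these one can build a control with $|u|\le\eta$ and duration at most $N^{3/4+68\delta}$, whose propagator $\Upsilon$ satisfies*
$$\Big\|\Upsilon(\chi+\xi)-\sum_{n\in I}\varsigma_nr_nv_n'-Z\xi\Big\|\to0$$
*in probability, uniformly for $\xi$ in bounded subsets of $\mathcal F$.*

*Here $Z$ is a diagonal unitary depending only on the slow pulses. The $r_n$ depend only on $\chi$ and the slow pulses. They satisfy $\sum|r_n|^2\lesssim1$ and, outside an event of negligible probability, $\max|r_n|^2\lesssim\eta^{-29}/m$.*

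*Proof.* **Step 1: an absorbing process.** Let $U_1,U_2,\dots$ be the propagators of the slow pulses, and let $\Pi$ project onto the span of all $v_n,v_n'$. Define
$$\chi_0=(1-\Pi)\chi,\qquad\chi_k=e^{-i\tau_*\tilde H}(1-\Pi)U_k\chi_{k-1},\qquad y_{k,n}=\langle v_n,U_k\chi_{k-1}\rangle ,$$
for $1\le k\le M$, where
$$M=\lceil N/(a\eta^5)\rceil\asymp\eta^{-27}m .$$
These quantities do not involve the signs. They are obtained from $\chi$ by contractions independent of $\chi$. Hence $\rho_k=\mathbb E|\chi_k\rangle\langle\chi_k|$ satisfies $\|\rho_k\|\lesssim\eta^{-2}/N$, and outside an event of negligible probability
$$\max_{k,n}|y_{k,n}|\lesssim\eta^{-1}N^{-1/2}.\tag{5.9}$$
Also $\mathbb E\|\chi-\chi_0\|^2\lesssim m\eta^{-2}/N\to0$.

Since $\Pi\chi_k=0$, Lemma 8 gives $\operatorname{tr}\rho_kQ_0\lesssim\eta^5m/N$. Both $\Pi$ and $\tilde H$ commute with $W\geq0$, and $U_k$ is independent of $\chi_{k-1}$. Thus (5.5) yields
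$$\operatorname{tr}\rho_kW\le\operatorname{tr}\rho_{k-1}W-\frac{a\delta\eta^3}N\operatorname{tr}\rho_{k-1}Q+\frac{Ca\eta^5}N .$$
Initially $\operatorname{tr}\rho_0W\lesssim N^\delta=\eta^{-1}$. Summing in $k$, we find that $\operatorname{tr}\rho_kW\lesssim N^\delta$ for all $k\le M$, and that $\operatorname{tr}\rho_{k_*}Q\lesssim\eta$ for some deterministic $k_*<M$.

The expected squared norm of $\chi_{k_*}$ splits into four parts.

- The levels $n\le2m$ contribute $O(m\eta^{-2}/N)$.
- The levels $2m<n\le N'$ of the ladder $\nu$ contribute $O(\eta)$.
- The same levels of the ladder $-\nu$ are frozen and initially empty, so their contribution is negligible.
- The levels $n>N'$ contribute $O(N^\delta/w(N'))=O(N^{-\delta^2})$.

Therefore $\mathbb E\|\chi_{k_*}\|^2\to0$.

**Step 2: realizing the process by a control.** We construct memory vectors $\phi_k=\sum_n\varsigma_nr_{k,n}v_n'$, with coefficients $r_{k,n}$ that do not depend on the signs. Start with $r_{0,n}=\eta m^{-1/2}$. Since $\|\phi_0\|\le\eta$, we may replace the initial vector $\chi$ by $\chi_0+\phi_0$.

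In round $k$, first apply $U_k$ to $\chi_{k-1}+\phi_{k-1}$. The $v_n'$ are frozen. So, up to a negligible error, the component of the result in the $n$-th pair is
$$y_{k,n}v_n+\varsigma_nr'v_n' ,$$
where $r'$ is $r_{k-1,n}$ times a phase determined by $U_k$.

There is a $\theta_n$ with $|\theta_n|=\arctan|y_{k,n}/r'|$ for which $e^{-i\Theta}$ sends this component to
$$\varsigma_nr'\sqrt{1+|y_{k,n}/r'|^2}\;v_n' .$$
The same $\theta_n$ works for both values of $\varsigma_n$, because changing $\varsigma_n$ amounts to changing the sign of the basis vector $v_n'$. The moduli $|r_{k,n}|$ never decrease, so (5.9) gives $|\theta_n|\lesssim\eta^{-2}m^{-1/2}$.

Conditionally on $\chi$ and the slow pulses, the signs are still independent and uniform. We may therefore apply the pulse of Lemma 9, and a union bound makes the lemma valid in all rounds at once. Up to $O(\eta^{28}m^{-1}\log^2N)$, the round sends $\chi_{k-1}+\phi_{k-1}$ to $\chi_k+\phi_k$, where
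$$|r_{k,n}|^2=|r_{k-1,n}|^2+|y_{k,n}|^2 .$$
With the same error, it acts on $\mathcal F$ by a diagonal unitary depending only on $U_k$.

By unitarity, the total error after $k_*$ rounds is at most the sum of the errors, which is $O(\eta\log^2N)$. The fast pulses last at most $M\tau_*\asymp\eta^{-67}N^{3/4}$. The slow pulses have expected total duration $O(\eta^{-28}N^{3/4})$. So the duration bound holds with probability tending to one. On the exceptional events we use the control of duration zero.

Finally, put $r_n=r_{k_*,n}$. Then $\sum|r_n|^2\le\eta^2+\|\chi\|^2$. By (5.9), $|r_n|^2\lesssim\eta^2/m+M\eta^{-2}/N\lesssim\eta^{-29}/m$. ∎

### 5.5. Proof of Proposition 4

Let $m_1=\lceil\sqrt N\rceil$. The component of $\chi$ on the levels $n\le3m_1$ has expected squared norm $O(\eta^{-2}N^{-1/2})$, and we discard it. Write the rest as $\chi_-+\chi_+$, according to the ladders.

Apply Lemma 10 to $\chi_-$, with $\nu=-$, $m=m_1$ and $\xi=\chi_+$. The result is $\phi+Z\chi_+$, where the memory vector $\phi$ lies in the ladder $+$, on the levels $(m_1,2m_1]$.

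The vector $Z\chi_+$ is diffuse and does not depend on the signs used so far. Apply Lemma 10 to it with fresh randomness, $\nu=+$, $m=100m_1$ and $\xi=\phi$. This is allowed because $2m_1<m/8$. The result is $\chi'=\phi'+Z'\phi$, where $\phi'$ lies in the ladder $-$, on levels of order $\sqrt N$.

Condition on $\chi$ and on all slow pulses. Then $\chi'$ is a combination of orthonormal vectors with independent signs. Outside an event of negligible probability, its coefficients are $O(\eta^{-29/2}N^{-1/4})$. By Hoeffding's inequality, each fixed unit vector has inner product with $\chi'$ at most
$$\eta^{-15}N^{-1/4}=(\sqrt N)^{-1/2+30\delta}$$
in modulus, except with negligible probability. So $\chi'$ is $(\sqrt N,30\delta)$-diffuse. This proves Proposition 4, and with it Theorem 2. ∎

## Appendix A. Ancillary results

### A.1. Proof of Lemma 5

Let $\mathcal E$ be a set of basis vectors with levels in $[n_*,N]$. Let $e,e'\in\mathcal E$ satisfy $|\langle e,Xe'\rangle|\gtrsim1$, and let $\lambda\gtrsim1$ be their Bohr frequency. Assume that every other transition of $X$ touching $\mathcal E$ has a frequency $\gtrsim1$ and at distance $\gtrsim N^{-3/2}$ from $\lambda$. Frequencies are taken in absolute value here.

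Use $u_1=N^{-4}(1+\cos(\lambda t+\vartheta))$. On the span of $\mathcal E$, the interaction-picture generator is $A=\bar A+\dot B$. Here $\bar A$ is the constant resonant coupling of $e$ and $e'$, while $B(0)=0$ and
$$\|B\|\lesssim N^{-4}N^{1/2}N^{3/2}=N^{-2}.$$
For a unit vector $\psi$ in this span, $(1-iB)e^{-it\bar A}\psi$ solves the equation up to the error $i(AB-B\bar A)e^{-it\bar A}\psi=O(N^{-11/2})$. A suitable $\vartheta$ and a time $O(N^4)$ therefore move the whole component along $e$ into $e'$. The other populations are unchanged, and the error is $O(N^{-3/2})$.

Take $n_*$ large. For $n_*-1\le n\le N$, the frequencies $\omega\pm(f_{n+1}-f_n)$ within the ladders lie in $[\omega/2,2\omega]$ and are separated by $\gtrsim N^{-3/2}$. The frequencies $f_n+f_{n+1}\pm\omega$ between the ladders exceed $3\omega$. So $O(N)$ rotations, performed from the top down, bring the state into the span of $|n_*,-\rangle$ and $e_*$.

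For the last rotation, let $\mathcal E$ consist of these two vectors. They are coupled by (2.3), with $\lambda=f_{n_*}+f_{n_*+1}+\omega$. Every other frequency touching $\mathcal E$ is at most $\lambda-\omega$, so the argument applies again. Free evolution for a bounded time fixes the final phase. ∎

### A.2. Proof of Lemma 6

Let $H_\eta=H_{\rm JC}-\frac{g\eta}{\sqrt2\omega}\sigma_x$ and $J=\lceil2/\delta\rceil$. Choose $n_0$ so large that $|E_e-E_{e'}|\geq\omega/2$ for any two distinct basis vectors whose levels differ by at most $J$, one of them exceeding $n_0$. The reciprocals of these differences belong to $S^0$.

We construct a self-adjoint $G=\sum_{l=1}^J\eta^lG_l$ recursively. The coefficient of $\eta^l$ in $e^{-iG}H_\eta e^{iG}$ is $i[H_{\rm JC},G_l]+Y_l$. Here $Y_l$ is a polynomial in $\sigma_x$, $G_j$ and $[H_{\rm JC},G_j]$ with $j<l$. By induction, $Y_l\in\mathcal S^0$, and it changes the level by at most $l$.

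Dividing by energy differences, choose $G_l$ to cancel all off-diagonal entries of $Y_l$ that involve a level above $n_0$. Then $G_l$ and $[H_{\rm JC},G_l]$ belong to $\mathcal S^0$. The Taylor remainder after order $J$ has norm $O(\eta^{J+1})=O(N^{-2})$. What is left is $H_{\rm JC}$ plus an element of $\mathcal S^0$, and it is diagonal except for a block on the levels $n\le n_0$. Let $V_0$ diagonalize this block, and put $V=e^{iG}V_0$. This gives (i) and (iii).

Define $\tilde X,\tilde\sigma_x,\tilde\sigma_y$ by truncating the corresponding commutator series after $J$ commutators and conjugating by $V_0$. Since $[G,X]\in\eta\mathcal S^{-1/2}$, the remainders are $O(N^{-2})$ and the symbol estimates in (ii) hold. The lower bound in (ii) follows from (2.3), provided $n_0$ was chosen large enough. ∎

### A.3. Proof of Lemma 7

Write $H(t)=\tilde H+u(t)\tilde X$. In both parts we construct an approximate solution of the Heisenberg equation and use
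$$\|U^*F(\tau_\ell)U-F(0)\|_1\le\int_0^{\tau_\ell}\big\|\dot F(t)+i[H(t),F(t)]\big\|_1\,dt .\tag{A.1}$$

**(a)** Put $\alpha=\lambda t+\vartheta$ and $y=t/\tau_\ell$. Then $-i\partial_t+H(t)$ becomes
$$\mathcal K=\mathcal K_0-i\eta\,\ell^{-1/2}\partial_y+\eta^{12}h(y)\cos\alpha\;\tilde X,\qquad\mathcal K_0=-i\lambda\partial_\alpha+\tilde H .$$
Let $\mathcal P^\mu$ be the class of trigonometric polynomials in $\alpha$ of bounded degree whose coefficients are smooth in $y$, supported in $\operatorname{supp}h$, and bounded in $\mathcal S^\mu$ with all their $y$-derivatives.

Fix an integer $A$. We expand formally in the explicit powers of $\eta$, modulo $\eta^{A+1}$, and work on the window of levels $[x/3,3x]$. All operators have bounded band width. Hence the edges of the window do not affect commutators with $F$.

The commutator with $\mathcal K_0$ multiplies the entry $(e,e')$ of the harmonic $e^{ij\alpha}$ by
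$$d=j\lambda+\tilde E_e-\tilde E_{e'} .$$
The automorphism $\exp(\eta^l\operatorname{ad}_G)$ changes the coefficient of order $l$ of $\mathcal K$ by $[G,\mathcal K_0]$. At higher orders it adds $\ell^{-1/2}\partial_yG$, together with iterated commutators of $G$ with this term, with $[G,\mathcal K_0]$ and with the existing coefficients. We use such automorphisms in two passes, each running through $l\le A$. Throughout, the coefficients of the perturbation stay in $\mathcal P^{1/2}$.

*First pass.* Cancel the entries between the ladders. For these $1/d\in S^{-1/2}$, so $G\in\mathcal P^0$. All new terms lie in $\mathcal P^{1/2}$ by the product rule. Afterwards all coefficients preserve the ladders.

*Second pass.* We treat the ladder $\nu'=-\nu$, and also $\nu'=\nu$ if $x\notin[\ell/4,4\ell]$. Cancel the entries from level $n$ to level $n+k$ in the harmonic $j$, for all $(j,k)\ne(0,0)$. If $j+k\ne0$, then $|d|\asymp1$. If $j=-k\ne0$, then on the window
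$$d=\frac{kg}2\big(\nu'n^{-1/2}-\nu\ell^{-1/2}\big)+S^{-1},\qquad|d|\asymp n^{-1/2}+\ell^{-1/2}.$$
In both cases $1/d\in S^{1/2}$ and $\ell^{-1/2}/d\in S^0$. Thus $G\in\mathcal P^1$ and $\ell^{-1/2}\partial_yG\in\mathcal P^{1/2}$. Commutators of ladder-preserving operators gain one order, so all new terms again lie in $\mathcal P^{1/2}$.

The resulting normal form is diagonal on the ladders treated, and so it commutes with $F$. Undo the second pass and then the first. We obtain
$$F(t)=F+\sum_{l=1}^A\eta^lF_l,\qquad F_l\in\mathcal P^0 ,$$
with $F_l$ supported in the window, such that $[\mathcal K,F(t)]$ contains only orders larger than $A$. The trace norm of this commutator is $O(\eta^{A+1}x^{3/2})$. Moreover $F(0)=F(\tau_\ell)=F$. Since $A$ is arbitrary, (A.1) proves (a).

**(b)** Write $B\prec\beta$ if $B$ is a band matrix supported on levels of order $\ell$ whose entries have $j$-th differences $O(\beta(\eta\ell)^{-j})$ for all $j\ge0$. We use the same notation for sequences. Split $\tilde X=X^d+X^o$, where $X^d$ preserves the ladders and $X^o\in\mathcal S^{-1/2}$ exchanges them.

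Suppose that $B\prec\beta$ preserves the ladders. Then $[X^d,B]\prec\beta\eta^{-1}\ell^{-1/2}$. For $|t|\le\tau_\ell$ we also have $e^{it\tilde H}Be^{-it\tilde H}\prec\beta$, because the phases involved have $j$-th differences $O(\eta^{-1}\ell^{-j})$ for $j\geq1$.

Define $F_0=f^{[\nu]}$ and, for $j=0,1$,
$$F_{j+1}(t)=i\int_t^{\tau_\ell}u(t')\,e^{i(t'-t)\tilde H}[X^d,F_j(t')]\,e^{-i(t'-t)\tilde H}dt' .$$
Then $F_j\prec\eta^{10j}$. The sum $F^\sharp=F_0+F_1+F_2$ satisfies $F^\sharp,\dot F^\sharp\prec1$ and
$$\dot F^\sharp+i[H(t),F^\sharp]=iu[X^d,F_2]+iu[X^o,F^\sharp].$$

The last term exchanges the ladders. Cancel it by the ladder-exchanging solution $Y$ of $[\tilde H,Y]=-u[X^o,F^\sharp]$. The denominators are of order $\sqrt\ell$, so $Y,\dot Y\prec\ell^{-1}$. Also $Y$ vanishes at both endpoints. Since $\tilde X-X_0\in\mathcal S^{-1/2}$, we have $[\tilde X,Y]\prec\eta^{-1}\ell^{-3/2}$.

Hence $F^\sharp+Y$ solves the Heisenberg equation up to an error of rank $O(\ell)$ and norm $O(\eta^{31}\ell^{-1/2}+\ell^{-1})$. Because $\delta\le10^{-3}$, we have $\ell^{-1/2}\lesssim\eta^{250}$. So (A.1) gives
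$$\|U^*F_0U-F_0-F_1(0)-F_2(0)\|_1\lesssim\eta^{30}\ell .$$

It remains to average in $\vartheta$. Clearly $\mathbb E_\vartheta F_1(0)=0$. With $X^d(t)=e^{it\tilde H}X^de^{-it\tilde H}$,
$$\mathbb E_\vartheta F_2(0)=-\frac{\eta^{24}}2\iint_{t<t'}h(t/\tau_\ell)h(t'/\tau_\ell)\cos\big(\lambda(t'-t)\big)\,[X^d(t),[X^d(t'),F_0]]\,dt\,dt' .$$
For fixed $t'-t$, an off-diagonal entry oscillates in $t$ with frequency at least $\omega/2$, against a smooth envelope of length $\tau_\ell$. Such entries are negligible. The diagonal entry at $|n,\nu\rangle$ is
$$\sum_{n'}|\langle n',\nu|\tilde X|n,\nu\rangle|^2\;\mathbb E_\vartheta|\hat u(\tilde E_{n',\nu}-\tilde E_{n,\nu})|^2\;\big(f(n')-f(n)\big).$$
Only $n'=n\pm1$ contribute non-negligibly. They give $\pi_n(f(n+1)-f(n))-\pi_{n-1}(f(n)-f(n-1))$, where
$$\pi_n=\frac{\eta^{24}\tau_\ell^2}4\,|\langle n+1,\nu|\tilde X|n,\nu\rangle|^2\,\big|\hat h\big(\tau_\ell(\tilde E_{n+1,\nu}-\tilde E_{n,\nu}-\lambda)\big)\big|^2 .$$

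By Lemma 6, the squared matrix element is $n/2+S^0$, and the detuning is $\frac{\nu g}2(n^{-1/2}-\ell^{-1/2})+S^{-1}$. Since $|\hat h|$ is even, $\pi_n-\gamma_\ell(n)\prec\eta^{21}\ell^{3/2}$ for $n\asymp\ell$. Replacing $\pi_n$ by $\gamma_\ell(n)$, and then differences by derivatives, changes each of the $O(\ell)$ diagonal entries by $O(\ell^{-1/2})$. The total change is $O(\eta^{30}\ell)$ in trace norm, which proves (b). ∎
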